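# Stratification Width and Strong Backdoors for Default Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fichte, Meier and Schindler introduced strong backdoors for Reiter's propositional default logic. A small backdoor into Horn or Krom formulas places extension existence in para-NP, but the problem stays NP-hard. We ask which restrictions on the dependency graph of the target theory remove this hardness. We introduce *stratification width*, which measures a bag of a tree decomposition by the number of variables needed to cut it off from all cycles through a justification. For Horn and Krom targets, extension existence is fixed-parameter tractable in the backdoor size plus this width, even when neither a backdoor nor a decomposition is given. Conversely, every dependency graph of width $w$ can express 4-colourability of graphs with $w^{\Omega(1)}$ vertices, using a backdoor of eight variables. For Krom targets this gives an exact classification of all classes of dependency graphs, assuming that 3-SAT needs circuits of size $2^{m^{\varepsilon}}$ for some $\varepsilon>0$ and all large input lengths $m$. Backdoor evaluation takes quasi-polynomial time, up to a factor depending on the backdoor size, if and only if the class has polylogarithmic width.

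## 1 Introduction

Non-monotonic logics describe reasoning in which new information can defeat an earlier conclusion. Reiter's *default logic* [26] does this with rules $\frac{\alpha:\beta}{\gamma}$, which allow a reasoner to accept $\gamma$ once $\alpha$ has been derived, provided that $\beta$ is consistent with everything accepted in the end. A set of beliefs that reproduces itself in this way is a *stable extension*.

Deciding whether a consistent stable extension exists is $\Sigma_2^P$-complete [13]. There are two sources of hardness. Each application of a rule poses a propositional implication problem, and rules that defeat one another force a search through many choices.

A *backdoor* is a small set of variables whose instantiation moves an instance into an easier target class [31]. Fichte, Meier and Schindler [10] transferred this idea to default logic, giving each backdoor variable three values: true, false and "don't care". Their targets are classes of formulas. For Horn and Krom formulas this removes the first source of hardness. The second remains, as it is already present when all formulas are conjunctions of literals [20]. Their fixed-parameter tractable target, the positive unit clauses, contains no negation.

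A tractable target with real conflicts between rules must therefore also restrict how the rules interact. Two such restrictions are familiar from logic programming: stratification and bounded treewidth. We ask what the most general restriction on the dependency graph is.

**Related Work.** Backdoors into stratified logic programs were studied by Gottlob, Scarcello and Sideri [15] and by Fichte and Szeider [11]. Cholewiński [6] and Turner [30] studied stratification and splitting of default theories. Default logic is fixed-parameter tractable in the treewidth of several graph representations, with no restriction on the formulas [9, 24]. The usual directed width measures do not give tractability for logic programs [3].

Backdoor treewidth [12] and $\mathcal H$-treewidth [8] combine a target class with treewidth. Measuring a bag by a small set that determines it goes back to hypertree width [14]. The closest earlier measures we know are Adler's width under functional dependencies [1] and causal treewidth [4]. Our classification is in the spirit of Grohe's theorem for constraint satisfaction [16]. Like the lower bounds of Kreutzer and Tazari [22], it has a polylogarithmic threshold. The sources of our graph-theoretic techniques are credited where they are used.

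**Contribution.** We define the stratification width of a dependency graph. It is at most the primal treewidth plus one and at most the deletion distance to stratification, and it can be constant when both are unbounded. Let $k$ be the size of a backdoor, $w$ the width of the graph that remains after deleting it, and $n$ the size of the theory.

1. Extension existence can be decided in time $2^{2^{O(k+w)}}n^{O(1)}$ for Horn targets and $2^{O(2^k(k+w)^3)}n^{O(1)}$ for Krom targets. The algorithm needs only the theory as input (Corollary 1).
2. Every dependency graph of width at least $ct^{56}$, for an absolute constant $c$, expresses 4-colourability of all $t$-vertex graphs, with $k=8$ and unit clauses as the target (Theorem 4). This rests on a polynomial obstruction theorem for the new width (Theorem 3).
3. Under the circuit hypothesis (H) of Section 2, evaluation for Krom targets with graphs from a class $\mathcal H$ takes time $f(k)\,2^{(\log n)^{O(1)}}$ exactly when $\mathcal H$ has polylogarithmic width (Theorem 5). The class need not be decidable or closed under any operation.

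The reduction in item 2 is non-uniform. The lower bound in item 3 also holds for Horn targets, but there it does not match the upper bound.

## 2 Preliminaries

**Parameterised Complexity.** A problem is *fixed-parameter tractable* if inputs of length $n$ with parameter $k$ can be decided in time $f(k)n^{O(1)}$ for a computable $f$. See [7] for background and for the exponential time hypothesis (ETH). *Quasi-polynomial* means $2^{(\log n)^{O(1)}}$. Our classification uses the following weak non-uniform version of ETH.

> **(H)** There is $\varepsilon>0$ such that, for all large $m$, every circuit deciding 3-SAT on inputs of length $m$ has size at least $2^{m^\varepsilon}$.

By NP-completeness and padding, (H) implies a circuit lower bound of $2^{t^{\varepsilon'}}$ for 4-colourability of $t$-vertex graphs, for some $\varepsilon'>0$ and all large $t$.

**Propositional Logic.** Input formulas are in conjunctive normal form (CNF) and have no tautological clauses. We write $\top$ for the empty formula and $\bot$ for the empty clause. A formula is in HORN if each clause has at most one positive literal, in KROM if each clause has at most two literals, and in UNIT if each clause has at most one literal. For an assignment $\theta$ to a set $B$ of variables, $c_\theta$ is the clause over $B$ that only $\theta$ falsifies.

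**Graphs.** We write $N(C)$ for the set of neighbours of $C$ outside $C$. A family of vertex sets or walks has *congestion* $c$ if each vertex belongs to at most $c$ members. Families may have repeated members, which are counted with multiplicity. We use the standard fact that, for any tree decomposition and vertex set $U$, deleting some bag leaves at most $|U|/2$ vertices of $U$ in each component [7].

### 2.1 Default Logic

A rule $\delta=\frac{\alpha:\beta}{\gamma}$ has *prerequisite* $\alpha_\delta=\alpha$, *justification* $\beta_\delta=\beta$ and *conclusion* $\gamma$. Replacing each clause $c$ of the knowledge base by $\frac{\top:\top}{c}$ preserves the consistent stable extensions. So we take a *theory* to be a finite set $T$ of rules.

For $H\subseteq T$, let $[H]$ be the conjunction of the conclusions in $H$. A rule $\delta$ is *applicable* to a formula $\varphi$ if $\varphi\models\alpha_\delta$ and $\varphi\wedge\beta_\delta$ is satisfiable.

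The set $\mathrm{gr}(H,\varphi)$ is obtained from $\emptyset$ by adding, as long as possible, a rule of $H$ whose prerequisite follows from $\varphi$ and the conclusions added so far. The result does not depend on the order. We say that $H$ *derives* a clause $c$ from $\varphi$ if $\varphi\wedge[\mathrm{gr}(H,\varphi)]\models c$.

**Definition 1.** A set $G\subseteq T$ is a *solution* if $[G]$ is satisfiable, $G$ is the set of rules of $T$ applicable to $[G]$, and $\mathrm{gr}(G,\top)=G$.

The last condition gives a *grounding order* of $G$, in which each prerequisite follows from the earlier conclusions. Reiter's stage construction can be restated as follows.

**Proposition 1 ([26]).** *The consistent stable extensions of $T$ are the deductive closures of the formulas $[G]$, where $G$ is a solution.*

### 2.2 The Implication Problem

For a set $P$ of variables, the *projection* $\pi_P(\varphi)$ is a formula over $P$ whose models are the assignments that extend to models of $\varphi$.

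**Lemma 1.** *Suppose that $\varphi$ shares only variables of $P$ with $\psi$ and with $\chi$. Let $S=\pi_P(\varphi\wedge\psi)$. Then $S\equiv\pi_P(\varphi)\wedge\pi_P(\psi)$, and*
$$\varphi\wedge\psi\models\chi\iff \pi_P(\varphi)\wedge\psi\models\chi\iff S\wedge\psi\models\chi .$$

*Proof.* A model of $\pi_P(\varphi)$ can be turned into a model of $\varphi$ without changing any variable of $P$, $\psi$ or $\chi$. This gives the description of $S$ and the first equivalence. The second follows from $\varphi\wedge\psi\models S\wedge\psi\models\pi_P(\varphi)\wedge\psi$. ∎

## 3 Strong Backdoors

We now extend the target classes of [10] by a condition on the interaction of the variables.

**Definition 2 (Dependency graph).** A *dependency graph* is a simple undirected graph together with *positive* and *negative arcs*. Each arc joins two adjacent vertices or is a negative loop.

The graph $D(T)$ of a theory has the variables as vertices. Two variables are adjacent if they occur in a common rule. For each rule and each variable $y$ of its conclusion, there is

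- a positive arc to $y$ from every other variable of its prerequisite or conclusion, and
- a negative arc to $y$ from every variable of its justification.

Connectivity, components, neighbours and tree decompositions refer to the undirected edges. Reachability, walks, cycles and strong components refer to the arcs.

A cycle is *bad* if it contains a negative arc, and a graph without bad cycles is *stratified*. Every closed walk through a negative arc contains a bad cycle. A *feedback set* of a vertex set $A$ meets all bad cycles inside $A$, and $\tau(A)$ is the least size of such a set.

Let $T-B$ arise from $T$ by deleting all literals over $B$ from all clauses. Its dependency graph is $D(T)-B$.

**Definition 3 (Strong backdoor).** Let $\mathcal F\in\{\mathrm{HORN},\mathrm{KROM},\mathrm{UNIT}\}$, and let $\mathcal H$ be a class of dependency graphs. A set $B$ of variables is a *strong $\mathcal F$-backdoor* of $T$ if all formulas of $T-B$ are in $\mathcal F$. It is a *strong $(\mathcal F,\mathcal H)$-backdoor* if also $D(T)-B\in\mathcal H$.

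Apart from the marker variables used in [10], $T-B$ is the reduct that gives every variable of $B$ the value "don't care". All other reducts arise from it by dropping clauses. So if $\mathcal H$ is closed under subgraphs, Definition 3 says that all $3^{|B|}$ reducts lie in the target class. The third value matters here, as the next example shows.

**Example 1.** For $i=1,\dots,m$ take the rules
$$\frac{\top:\neg b\wedge(b\vee\neg x_i)}{\neg b\vee x_i},\qquad \frac{\top:b\wedge(\neg b\vee\neg x_i)}{b\vee x_i}.$$
A solution picks one rule from each pair, so there are $2^m$ solutions. Setting $b$ to true or to false removes all arcs and hides these choices. Deleting $b$ leaves a negative loop at every $x_i$.

**Definition 4 (Stratification width).** Let $Z$ be a set of vertices of a dependency graph $D$. A vertex is *$Z$-live* if it is reachable in $D-Z$ from a bad cycle of $D-Z$. The *$Z$-regions* are the components of the subgraph induced by the $Z$-live vertices. The set $Z$ *guards* a set $Q$ if no vertex of $Q$ is $Z$-live.

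The *stratification width* $\mathrm{sw}(D)$ is the least $w$ such that $D$ has a tree decomposition in which each bag is guarded by some set of at most $w$ vertices.

Bags may be large, and a guard need not lie in its bag. Every bag guards itself, and a feedback set of $V(D)$ guards everything. Hence $\mathrm{sw}(D)$ is at most the treewidth plus one and at most $\tau(V(D))$. Removing $B$ from all bags and guards, or adding it to all of them, shows that
$$\mathrm{sw}(D-B)\le \mathrm{sw}(D)\le \mathrm{sw}(D-B)+|B|. \tag{1}$$

**Example 2.** Direct an $m\times m$ grid rightwards and downwards by positive arcs, and put a negative loop at its top left corner $x$. For each grid vertex $y$, add a new vertex $y'$ with an arc from $y$ and a negative loop. Take the whole grid as one bag, guarded by $\{x\}$, and attach the bags $\{y,y'\}$, guarded by $\{x,y'\}$. The width is at most 2, while the treewidth and $\tau$ grow with $m$. So does the $\mathcal H$-treewidth [8] for the class of stratified graphs, because no small set separates the loops evenly.

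Our algorithm uses the following form of decomposition.

**Definition 5 (Region tree).** A *region tree* of a dependency graph with vertex set $V$ is a rooted tree with at most $|V|+1$ nodes. Each node $u$ carries sets $C_u,Z_u\subseteq V$ such that

1. $C_u=V$ at the root,
2. $Z_u$ guards $N(C_u)$, and
3. the children of $u$ carry the $Z_u$-regions inside $C_u$, one each, as their sets $C$.

Its *width* is $\max_u|Z_u|$.

By condition 2, every $Z_u$-region that meets $C_u$ lies inside $C_u$.

## 4 Backdoor Evaluation

We consider the following problem. That $B$ is a backdoor is a promise, so $\mathcal H$ can be any class.

> **Problem:** $\mathrm{EvalExt}(\mathcal F,\mathcal H)$
> **Input:** A theory $T$ of size $n$ and a strong $(\mathcal F,\mathcal H)$-backdoor $B$.
> **Parameter:** $k=|B|$.
> **Question:** Does $T$ have a consistent stable extension?

Let $D=D(T)-B$ have vertex set $V$, and fix $Z\subseteq V$. Put $P=Z\cup B$, and write $\pi(H)$ for $\pi_P([H])$. We first show that the projection of a solution to $P$ determines everything that $Z$ guards.

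Let $V_0$ be the set of vertices outside $Z$ that are not $Z$-live. Let $T_0$ be the set of rules whose conclusion has a variable in $V_0$. No arc leads from a $Z$-live vertex into $V_0$, so these rules use only variables of $V_0\cup P$.

List the strong components of $D[V_0]$ in topological order as $V_1,\dots,V_r$. The $V_0$-variables of a conclusion lie in a single $V_i$, which partitions $T_0$ into $T_1,\dots,T_r$. A rule of $T_i$ uses only variables of $V_{\le i}\cup P$. Since $D[V_0]$ is stratified, its justification uses only variables of $V_{<i}\cup P$.

For a formula $S$ over $P$, define successively
$$\varphi_i=S\wedge[G_1\cup\dots\cup G_{i-1}],\qquad G_i=\mathrm{gr}\big(\{\delta\in T_i:\varphi_i\wedge\beta_\delta\text{ is satisfiable}\},\ \varphi_i\big),$$
and put $G_0(S)=G_1\cup\dots\cup G_r$.

**Lemma 2.** *Let $G$ be a solution and $S\equiv\pi(G)$. Then $G\cap T_0=G_0(S)$. A rule without $Z$-live variables belongs to $G$ if and only if it is applicable to $S\wedge[G_0(S)]$.*

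*Proof.* Write $T_{\le i}=T_1\cup\dots\cup T_i$. Conclusions of rules outside $T_{\le i}$ avoid $V_{\le i}$. So Lemma 1 gives, for $0\le i\le r$:
$$[G]\ \text{ and }\ S\wedge[G\cap T_{\le i}]\ \text{ have the same consequences over }V_{\le i}\cup P. \tag{2}$$

We prove $G\cap T_i=G_i$ by induction on $i\ge1$. By (2) for $i-1$, a justification in $T_i$ is consistent with $\varphi_i$ exactly when it is consistent with $[G]$. Also $[G]\models\varphi_i$. Hence each rule added to $G_i$ is in turn applicable to $[G]$, and $G_i\subseteq G$.

Suppose that $\delta$ is the first rule of $(G\cap T_i)\setminus G_i$ in a grounding order of $G$. Let $H$ be the set of earlier rules. From $[H]\models\alpha_\delta$ and Lemma 1 we get
$$\pi(H\setminus T_{\le i})\wedge[H\cap T_{\le i}]\models\alpha_\delta .$$
The first conjunct follows from $S$, and $H\cap T_{\le i}\subseteq G_1\cup\dots\cup G_i$. Thus $\delta\in G_i$, a contradiction.

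The last statement is (2) for $i=r$. ∎

For the live part, the projection alone is not enough. A fact over $P$ may be derived inside a region, used outside it, and then contribute to another derivation inside. We therefore also record the order in which facts cross $P$. This is an analogue for clauses of the local orderings of atoms used for logic programs [17].

Fix a set $\Lambda$ of clauses over $P$ such that every $\pi(H)$ with $H\subseteq T$ is equivalent to a conjunction of members of $\Lambda$. A *schedule* is a sequence $c_1,\dots,c_m$ of distinct members of $\Lambda$, some of which are *marked*. For a given schedule we write $S_j=c_1\wedge\dots\wedge c_j$ and $S=S_m$.

Let $C$ be a union of $Z$-regions, and let $T_C$ be the set of rules with a variable in $C$. These rules are not in $T_0$ and have no $Z$-live variable outside $C$. Consequently:

- rules of $T_C$ use only $C\cup V_0\cup P$, and their conclusions use only $C\cup P$;
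- rules outside $T_C$ avoid $C$, and conclusions of rules outside $T_C\cup T_0$ avoid $C\cup V_0$.

These two facts justify every use of Lemma 1 in the next proof.

**Definition 6.** A set $J\subseteq T_C$ *fits* a schedule if, with $I=G_0(S)\cup J$:

- (F1) $S\models\pi(J)$;
- (F2) $J$ is the set of rules of $T_C$ applicable to $S\wedge[I]$;
- (F3) $\mathrm{gr}(I,S)=I$;
- (F4) $I$ derives each marked $c_j$ from $S_{j-1}$.

**Lemma 3 (Exchange).** *For each solution $G$ there is a schedule that $G\cap T_C$ fits, such that $(G\setminus T_C)\cup J$ is a solution for every $J$ that fits it.*

*Proof.* Put $I=G\cap(T_0\cup T_C)$ and $O=G\setminus T_C$. Start with the empty schedule. As long as $I$ or $O$ derives an unlisted clause of $\Lambda$ from the listed ones, append it, and mark it if $I$ derives it. By induction, $[G]\models S$.

Let $I^*=\mathrm{gr}(I,S)$ and $O^*=\mathrm{gr}(O,S)$. Since the process has stopped,
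$$S\models\pi(H)\quad\text{whenever } H\subseteq I^*\text{ or }H\subseteq O^*. \tag{3}$$

We claim that $I^*=I$ and $O^*=O$. Otherwise, let $\delta$ be the first rule of $(I\setminus I^*)\cup(O\setminus O^*)$ in a grounding order of $G$, and let $H$ be the set of earlier rules. Then $H\cap I\subseteq I^*$ and $H\cap O\subseteq O^*$.

If $\delta\in I\setminus I^*$, Lemma 1 gives $\pi(H\setminus I)\wedge[H\cap I]\models\alpha_\delta$. As $H\setminus I\subseteq O^*$, (3) yields $S\wedge[I^*]\models\alpha_\delta$, so $\delta\in I^*$. If $\delta\in O\setminus O^*$, Lemma 1 gives $\pi(H\setminus O)\wedge[H\cap O]\models\alpha_\delta$, and $\delta\in O^*$ follows in the same way. Both cases are contradictory, which proves the claim.

Now (3) gives $S\models\pi(G\cap T_C)\wedge\pi(O)\equiv\pi(G)$. Thus $S\equiv\pi(G)$, and $G_0(S)=G\cap T_0$ by Lemma 2. Conditions (F1), (F3) and (F4) for $G\cap T_C$ follow. By Lemma 1, $[G]$ and $S\wedge[I]$ have the same consequences over $C\cup V_0\cup P$, which gives (F2).

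Next let $J$ be any set that fits this schedule. Put
$$I'=G_0(S)\cup J,\qquad G'=O\cup J,\qquad G^*=\mathrm{gr}(G',\top).$$
If $[G^*]\models\varphi$ and $H\subseteq G'$, then $\mathrm{gr}(H,\varphi)\subseteq G^*$. Each $c_j$ is derived from $S_{j-1}$, by $I'$ if it is marked and by $O$ otherwise. Induction on $j$ therefore gives $[G^*]\models S$. By (F3) and $O^*=O$, we obtain $G^*=G'$.

In particular $[G']\models S$. Conversely, $S\models\pi(O)\wedge\pi(J)\equiv\pi(G')$. Hence $\pi(G')\equiv S$, and $[G']$ is satisfiable.

By Lemma 1, the formulas $[G']$, $S\wedge[O]$ and $[G]$ have the same consequences that avoid $C$. So a rule outside $T_C$ is applicable to $[G']$ exactly when it lies in $O$. Likewise, $[G']$ and $S\wedge[I']$ have the same consequences over $C\cup V_0\cup P$. By (F2), a rule of $T_C$ is applicable to $[G']$ exactly when it lies in $J$. Thus $G'$ is a solution. ∎

**Theorem 1.** *Given $T$, a strong $\mathcal F$-backdoor $B$ of size $k$, and a region tree of $D(T)-B$ of width at most $w\ge1$, extension existence can be decided in time*
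$$2^{2^{O(k+w)}}n^{O(1)}\ \text{ for }\mathcal F=\mathrm{HORN},\qquad 2^{O(2^k(k+w)^3)}n^{O(1)}\ \text{ for }\mathcal F=\mathrm{KROM}.$$

*Proof.* Say that a family $\mathcal R$ of subsets of $T'\subseteq T$ *represents* $T'$ if, for each solution $G$, some $J\in\mathcal R$ makes $(G\setminus T')\cup J$ a solution. Let $T_u=T$ at the root and $T_u=T_{C_u}$ at other nodes. Working upwards, we compute a family representing each $T_u$.

> **Algorithm 1: Processing a node $u$, with $Z=Z_u$**
>
> The children carry regions $C_1,\dots,C_d$ and families $\mathcal R_1,\dots,\mathcal R_d$.
>
> 1. Set $\mathcal R:=\{\emptyset\}$.
> 2. For $i=1,\dots,d$:
>    - (a) Set $\mathcal R:=\{J\cup J':J\in\mathcal R,\ J'\in\mathcal R_i\}$.
>    - (b) With $C=C_1\cup\dots\cup C_i$, select for each schedule one member of $\mathcal R$ that fits it, if there is one. Discard all unselected members.
> 3. For each conjunction $S$ of members of $\Lambda$, let $M(S)$ be the set of rules in $T_u\setminus\bigcup_iT_{C_i}$ that are applicable to $S\wedge[G_0(S)]$.
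> 4. Return all sets $J\cup M(S)$ with $J\in\mathcal R$.

The sets $T_{C_i}$ are pairwise disjoint, because distinct regions are not adjacent. So step 2(a) produces a family representing $T_C$: perform the two replacements one after the other.

Step 2(b) preserves this property. Given a solution, first replace its part in $T_C$ by a member of $\mathcal R$. Apply Lemma 3 to the new solution. That member fits the resulting schedule, so a member has been selected for the schedule, and it can be substituted.

The rules examined in step 3 have no $Z_u$-live variables, since $Z_u$ guards $N(C_u)$. By Lemma 2, every solution meets them in one of the sets $M(S)$. Hence the returned family represents $T_u$. At the root it contains a solution if one exists, and we test each member.

There are at most $L=(2|\Lambda|+1)^{|\Lambda|}$ schedules, and all families have size at most $L^3$. Every logical test can be made by trying the at most $2^{k+w}$ assignments to $P$. Under each of them, the test reduces to polynomially many Horn or Krom satisfiability tests. The total time is therefore $(2^{k+w}Ln)^{O(1)}$.

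For HORN, let $\Lambda$ consist of the clauses that contain all variables of $P$. Then $|\Lambda|\le2^{k+w}$. For KROM, let $\Lambda$ consist of the clauses $c_\theta\vee c$, where $\theta$ assigns $B$ and $c$ is a clause over $Z$ with at most two literals. This suffices because eliminating a variable from a Krom formula by resolution gives a Krom formula. Here $|\Lambda|\le2^k(2w+1)^2$. Both bounds follow. ∎

## 5 Backdoor Detection

We now find the backdoor and the region tree. The tree is built by the balanced-separator recursion of Robertson and Seymour [27]. Say that $Y$ *splits* $U$ if every $Y$-region contains at most $2|U|/3$ vertices of $U$.

**Lemma 4.** *Suppose that each set of at most $3s+3$ vertices of $D$ is split by a set of at most $s$ vertices. Then $\mathrm{sw}(D)\le4s+4$. Moreover, a region tree of width at most $4s+4$ can be built in polynomial time with at most $|V|$ requests for such splitting sets.*

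*Proof.* The root has $Z=\emptyset$. At every other node $u$ we maintain a set $U$ of size at most $3s+3$ such that $C_u$ is a $U$-region. For the children of the root, $U=\emptyset$.

Take $Y$ splitting $U$ and any $v\in C_u$, and set $Z_u=U\cup Y\cup\{v\}$. This set has size at most $4s+4$. It guards $N(C_u)$ because $U$ does.

The region $C'$ of a child lies in some $Y$-region $R$. A bad cycle and a path from it into $R$, both avoiding $Y$, lie entirely in $R$. Hence, for $Z\supseteq Y$, the $Z$-regions inside $R$ depend only on $Z\cap R$. Thus $C'$ is a $U'$-region for $U'=Y\cup(Z_u\cap R)$, and $|U'|\le s+(2s+2)+1$. Different nodes choose different vertices $v$, so there are at most $|V|+1$ nodes.

For the bound on $\mathrm{sw}(D)$, give $u$ the bag obtained from $C_u\cup N(C_u)$ by removing the regions of its children. It is guarded by $Z_u$.

Call the deepest node $u$ with $x\in C_u$ the *home* of $x$. Each vertex lies in the bag of its home. The two ends of an edge lie in the bag of the deeper of their homes. Any other bag containing $x$ belongs to a node $u$ with $x\in N(C_u)$, and then $x$ also lies in the parent's bag. So the bags form a tree decomposition. ∎

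To find splitting sets we need a version of Menger's theorem in which connecting sets must be fed by given sources.

**Definition 7 (Cluster).** For $X\subseteq V$, an *$X$-cluster* is a non-empty connected set $K$ in which every vertex is reachable from $X\cap K$ inside $K$.

The union of two intersecting clusters is a cluster. Let $R_X(Y)$ be the set of vertices reachable from $X\setminus Y$ in $D-Y$. Its components are clusters. A bad cycle that avoids $Y$ and meets $R_X(Y)$ can reach only vertices of $R_X(Y)$ in $D-Y$. This gives:

> **(R)** If $F$ is a feedback set of $V\setminus(Y\cup R_X(Y))$, then every $(Y\cup F)$-region lies in an $X$-cluster that avoids $Y$.

We express clusters by a two-layer network $\mathcal N_X$, similar to the one used for trek separation [28]. It has nodes $v^\uparrow$ and $v^\downarrow$ for each $v\in V$, and the following arcs:

- $v^\uparrow\to u^\uparrow$ and $u^\downarrow\to v^\downarrow$ for each arc $u\to v$ of $D$;
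- $x^\uparrow\to x^\downarrow$ for each $x\in X$;
- $u^\downarrow\to v^\uparrow$ whenever $u$ and $v$ are equal or adjacent.

The network has two properties.

> **(N1)** The vertices visited by a walk from an $\uparrow$-node to a $\downarrow$-node form a cluster.
>
> **(N2)** The nodes of the vertices of a cluster induce a strongly connected subnetwork.

For (N1), every maximal $\uparrow$-run of the walk ends in $X$, every maximal $\downarrow$-run starts in $X$, and consecutive vertices are equal or adjacent. For (N2), one gets from $v^\uparrow$ to $v^\downarrow$ through a source of $v$, and arcs of the third kind do the rest.

**Lemma 5.** *Given $X,U_1,U_2\subseteq V$ and $p\ge1$, one can find in polynomial time either $p$ clusters of congestion 2 that each meet both $U_1$ and $U_2$, or a set of fewer than $p$ vertices that meets every cluster meeting both.*

*Proof.* Apply Menger's theorem in $\mathcal N_X$, from the $\uparrow$-nodes of $U_1$ to the $\downarrow$-nodes of $U_2$. Disjoint paths give clusters by (N1). The vertices underlying a node cut give the second outcome by (N2). ∎

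Chitnis, Cygan, Hajiaghayi and Marx [5] showed how to find at most $s$ vertices meeting all directed cycles through a given set of arcs, or report that there are none, in time $2^{O(s^3)}|V|^{O(1)}$. So within this time we can test $\tau(A)\le s$ and, if it holds, find a minimum feedback set. The next proof alternates between cutting and improving an auxiliary solution, as Jansen, de Kroon and Włodarczyk [18] do for $\mathcal H$-treewidth.

**Theorem 2.** *Given $D$, a region tree of width at most $32w+4$ can be computed in time $2^{O(w^3)}|V|^{O(1)}$, where $w=\max\{1,\mathrm{sw}(D)\}$.*

*Proof.* We try $w=1,2,\dots$ in turn. By Lemma 4, it suffices to split a given set $U$ of size at most $24w+3$ by at most $8w$ vertices, provided that $\mathrm{sw}(D)\le w$. A set of at most one vertex splits itself, so let $|U|\ge2$.

Maintain a family of disjoint vertex sets $A_i$ with $\tau(A_i)\le4w+1$, initially empty. Let $F_i$ be a minimum feedback set of $A_i$, and put $X=\bigcup_iF_i$.

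For any $Z$, the $Z$-live vertices of $F_i$ together with $Z\cap A_i$ form a feedback set of $A_i$. By minimality of the $F_i$, at most $|Z|$ vertices of $X$ are not $Z$-live.

*Cutting.* An optimal decomposition has a bag $Q$ that leaves at most $|U|/2$ vertices of $U$ in each component of $D-Q$. Group these parts of $U$ and the single vertices of $U\cap Q$ into a partition $U_1,U_2$ with both sides of size at most $2|U|/3$.

Let $Z$ be a guard of $Q$ with $|Z|\le w$. Add the vertices of $X$ that are not $Z$-live, obtaining a set $Z'$ of size at most $2w$. A cluster that avoids $Z'$ consists of $Z$-live vertices. It therefore avoids $Q$ and cannot meet both $U_1$ and $U_2$.

For this partition, Lemma 5 with $p=4w+1$ must give its second outcome. By trying all balanced partitions of $U$, we thus find $Y$ with $|Y|\le4w$ such that every cluster avoiding $Y$ contains at most $2|U|/3$ vertices of $U$.

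Put $R=R_X(Y)$ and $V'=V\setminus(Y\cup R)$. If $V'$ has a feedback set $F$ of size at most $4w$, then $Y\cup F$ splits $U$ by (R), and we are done.

*Improving.* Otherwise, add vertices one at a time to find $A\subseteq V'$ with $\tau(A)=4w+1$. Replace each $A_i$ by $A_i\cap R$, add $A$ to the family, and repeat.

A bad cycle in $A_i$ that avoids $Y$ meets $X$, so it lies in $R$. Hence $\tau(A_i)\le\tau(A_i\cap R)+|A_i\cap Y|$. The sum $\sum_i\tau(A_i)$ thus grows by at least $4w+1-|Y|\ge1$. It never exceeds $|V|$, so there are at most $|V|$ improvements. ∎

**Corollary 1.** *Let $\mathcal F\in\{\mathrm{HORN},\mathrm{KROM}\}$ and $w\ge1$. Suppose that $T$ has a strong $\mathcal F$-backdoor $B$ with $|B|\le k$ and $\mathrm{sw}(D(T)-B)\le w$. Given only $T$, extension existence can be decided within the time bounds of Theorem 1. So can the questions whether a given literal lies in some, or in every, consistent stable extension.*

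*Proof.* Find a smallest strong $\mathcal F$-backdoor $B'$, as in [10]. Branching on two positive literals of a non-Horn clause, or on three literals of a non-Krom clause, takes time $3^kn^{O(1)}$. By (1), $\mathrm{sw}(D(T)-B')\le w+k$. Apply Theorems 2 and 1.

For a literal $\ell$, adding $\frac{\top:\neg\ell}{\bot}$ keeps exactly the solutions that entail $\ell$. Adding $\frac{\ell:\top}{\bot}$ keeps exactly the others. Neither rule adds an edge or an arc. ∎

In particular, $\mathrm{EvalExt}(\mathcal F,\mathcal H)$ is fixed-parameter tractable whenever $\mathcal H$ has bounded width.

The case $k=0$ covers normal logic programs. Translate $a\leftarrow b_1,\dots,b_i,\mathrm{not}\ c_1,\dots,\mathrm{not}\ c_j$ into the rule with prerequisite $b_1\wedge\dots\wedge b_i$, justification $\neg c_1\wedge\dots\wedge\neg c_j$ and conclusion $a$. Solutions correspond to stable models. So the existence of a stable model can be decided in time $2^{O(w^3)}n^{O(1)}$ when the translation has width at most $w$.

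## 6 Lower Bounds

We show that large width always supports a hard problem. Bad cycles will make choices, and clusters will carry them. These objects may overlap a bounded number of times, because a few backdoor variables let one variable hold several independent facts.

### 6.1 Obstructions to Small Width

We first need to pack bad cycles. Erdős–Pósa theorems with bounded congestion for directed cycles through prescribed vertices appear in [19, 21]. We need a polynomial bound. Masařík, Muzi, Pilipczuk, Rzążewski and Sorge [23] proved such bounds for unrestricted directed cycles, and we adapt their distinction between sparse and dense intersections.

**Lemma 6.** *If $\tau(V(D))\ge120t^8$, then $D$ has a family of $t$ bad cycles of congestion 8.*

*Proof.* Suppose not. Put $q=30t^5$ and $h=2t^2q$, so that $\tau(V(D))\ge2th$. Call a strong component *bad* if it contains a bad cycle.

*Step 1: a highly connected subgraph.* We claim that some induced subgraph has $\tau>h$ and the following property:

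> (∗) deleting any set of at most $h$ vertices leaves at most one bad strong component.

Otherwise, every induced subgraph whose maximum number of disjoint bad cycles is $\nu\ge1$ satisfies $\tau\le(2\nu-1)h$, by induction on its size. This is clear if $\tau\le h$. If $\tau>h$, deleting at most $h$ vertices leaves two or more bad components, with packing numbers $\nu_i$. Then
$$\tau\le h+\sum_i(2\nu_i-1)h\le(2\nu-1)h.$$
Since $\nu<t$ in $D$, this contradicts $\tau(V(D))\ge2th$.

Replace $D$ by the subgraph from the claim, and let $F$ be a minimum feedback set of it.

*Step 2: linkages.* Let $A,E\subseteq F$ with $|A|=|E|\le h$. A *linkage* from $A$ to $E$ is a family of $|A|$ walks of congestion 2, with distinct starts in $A$ and distinct ends in $E$, each containing a negative arc. We show that one always exists.

Take two copies of $D$, and let each negative arc also lead from the first copy to the second. By Menger's theorem, it suffices to show that $D-Y$ has a walk from $A$ to $E$ through a negative arc whenever $|Y|<|A|$.

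The vertices of $F$ on bad cycles of $D-Y$, together with $Y$, form a feedback set. So all but at most $|Y|$ vertices of $F$ lie on such cycles, including one in $A$ and one in $E$. By (∗), these two lie in the same bad strong component, which contains the required walk.

*Step 3: sparse intersections.* Take a linkage from an $h$-element subset of $F$ to itself. Its walks concatenate into closed walks of congestion 2. There are fewer than $t$ of these, so one consists of at least $2tq$ walks of the linkage.

Divide $2tq$ consecutive starting vertices on it into consecutive groups $E_1,A_1,\dots,E_t,A_t$ of size $q$. The $t$ stretches from the first vertex of $E_i$ to the last vertex of $A_i$ have congestion 2.

Let $\mathcal L_i$ be a linkage from $A_i$ to $E_i$. Each of its walks can be closed along the $i$-th stretch. Suppose that for all $i<j$ fewer than $q^2/t^2$ pairs in $\mathcal L_i\times\mathcal L_j$ intersect. Choose one walk from each $\mathcal L_i$ at random. With positive probability they are pairwise disjoint, which gives $t$ bad cycles of congestion 3. Hence some $\mathcal L_i$ and $\mathcal L_j$ have at least $q^2/t^2=30t^3q$ intersecting pairs.

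*Step 4: dense intersections.* Add to $\mathcal L_i$ a *return linkage* from $E_i$ to $A_i$. Together they form closed walks of congestion 4, so there are fewer than $t$ of these. Number the walks of $\mathcal L_i$ from $1$ to $q$ by traversing the closed walks one after another. Do the same for $\mathcal L_j$.

Form the $q\times q$ matrix with a one for each intersecting pair. Divide its rows, and also its columns, into $6t^3$ intervals of length $5t^2$. An interval is *broken* if its walks do not all belong to one closed walk. Fewer than $2t$ intervals are broken.

Call a block formed by two unbroken intervals *useful* if it has ones at positions $(a,b)$ and $(a',b')$ with $a<a'$ and $b'<b$. A useful block yields a closed walk. Start at the intersection $(a,b)$, follow the closed walk of the rows to the intersection $(a',b')$, and come back along the closed walk of the columns. This includes a whole return walk, so it contains a negative arc.

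This closed walk uses only the walks of the two intervals and the return walks between consecutive ones. Thus $t$ useful blocks in distinct row and column intervals would use disjoint subfamilies of four linkages. They would give $t$ bad cycles of congestion 8.

By Kőnig's theorem, fewer than $t$ intervals therefore cover all useful blocks. A block outside these and the broken intervals has at most one one on each antidiagonal, so it has fewer than $10t^2$ ones. The matrix thus has at most
$$3t\cdot5t^2q+(6t^3)^2\cdot10t^2=27t^3q$$
ones. This contradicts Step 3. ∎

The next proof follows the construction of grid-like minors by Reed and Wood [25], including the path argument of Birmelé, Bondy and Reed [2]. The additional task is to supply every piece with sources on bad cycles.

**Theorem 3.** *There is a constant $c\ge1$ such that, for $t\ge2$, every dependency graph $D$ with $\mathrm{sw}(D)\ge ct^{56}$ contains*

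1. *a set $X$ and a family $(C_x)_{x\in X}$ of bad cycles of congestion 8 with $x\in C_x$, and*
2. *$t$ pairwise intersecting $X$-clusters of congestion 7.*

*Proof.* By the theorem of Kostochka and Thomason [29], there is an integer $c_0\ge1$ such that average degree at least $c_0t^2$ forces a $K_t$-minor. Put
$$p=c_0t^6,\qquad h=3tp,\qquad s=h+120(8h+1)^8.$$
Then $s=O(t^{56})$. Choose $c$ so that $ct^{56}>4s+4$ for all $t$.

*Step 1: sources.* Take a largest family of bad cycles of congestion 8. Choose a vertex on each member, let $X$ be the set of chosen vertices, and let $C_x$ be one member for which $x$ was chosen.

Let $|Y|\le h$ and $V'=V\setminus(Y\cup R_X(Y))$. At most $8h$ members of the family meet $Y$, and all others lie in $R_X(Y)$. If $V'$ contained $8h+1$ bad cycles of congestion 8, exchanging them for the members that meet $Y$ would enlarge the family. By Lemma 6, $V'$ therefore has a feedback set $F$ with $|Y\cup F|\le s$.

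By Lemma 4, some set $U$ is not split by any set of at most $s$ vertices. Let $\mathcal B$ be the family of clusters that contain more than $2|U|/3$ vertices of $U$. Its members intersect pairwise. By (R) and the previous paragraph, every set of at most $h$ vertices misses a member of $\mathcal B$.

Define the *order* of a vertex set $Q$ as the least size of a set that meets all members of $\mathcal B$ meeting $Q$. Order is monotone and subadditive, and a single vertex has order at most 1. The order of a walk in $\mathcal N_X$ is that of the set of vertices it visits.

*Step 2: a path of large order.* Choose a longest path $\Pi$ in $\mathcal N_X$ such that some $K\in\mathcal B$ is visited by its last node and by no other. Suppose that $\Pi$ misses some $K'\in\mathcal B$. By (N2), we can extend $\Pi$ within $K$ until it first visits $K'$, which contradicts the choice of $\Pi$.

So $\Pi$ visits every member of $\mathcal B$ and has order greater than $3tp$. By repeatedly cutting off a shortest prefix of order $p$, we obtain $3t$ consecutive disjoint segments of order $p$. Name them $\Pi_1^-,\Pi_1,\Pi_1^+,\dots,\Pi_t^-,\Pi_t,\Pi_t^+$.

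*Step 3: clusters of large order.* There are $t$ disjoint paths in $\mathcal N_X$ that start at $\uparrow$-nodes, one ending in each $\Pi_i^-$. To see this, add for each $i$ a sink with arcs from all nodes of $\Pi_i^-$. A set of fewer than $t$ nodes misses some sink, say the $i$-th. As $t\le p$, its underlying vertices also miss a member of $\mathcal B$ visited by $\Pi_i^-$. By (N2), this member provides a path from an $\uparrow$-node to the sink. Menger's theorem now gives the paths.

Symmetrically, there are $t$ disjoint paths that end at $\downarrow$-nodes, one starting in each $\Pi_i^+$. Join the two $i$-th paths along $\Pi$. By (N1), the resulting walk visits a cluster $K_i$. It contains $\Pi_i$, so $K_i$ has order at least $p$. Each node lies on at most three of these walks, so $K_1,\dots,K_t$ have congestion 6.

*Step 4: connecting the clusters.* Let $i<j$. A set of fewer than $p$ vertices misses a member of $\mathcal B$ meeting $K_i$ and a member meeting $K_j$. The union of these two members is a cluster. So Lemma 5 gives a family $\mathcal Q_{ij}$ of $p$ clusters of congestion 2, each meeting $K_i$ and $K_j$.

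Suppose that any two of these families have at most $p^2/t^4$ intersecting pairs. There are fewer than $t^4$ pairs of families, so a random choice of $Q_{ij}\in\mathcal Q_{ij}$ is pairwise disjoint with positive probability. The sets $K_i\cup\bigcup_{j>i}Q_{ij}$ are then pairwise intersecting clusters of congestion 7.

Otherwise, the bipartite intersection graph of two families has average degree greater than $p/t^4=c_0t^2$. It has a $K_t$-minor. The unions of the clusters in its branch sets are pairwise intersecting clusters of congestion 4. ∎

### 6.2 Hardness of Evaluation

**Theorem 4.** *Let $t\ge2$ and $\mathrm{sw}(D)\ge ct^{56}$. For every graph $\Gamma$ on $\{1,\dots,t\}$ there is a theory $T_\Gamma$, of size polynomial in $|V(D)|$, such that*

1. *$T_\Gamma$ has a strong UNIT-backdoor $B$ of size 8 with $D(T_\Gamma)-B=D$, and*
2. *$T_\Gamma$ has a consistent stable extension if and only if $\Gamma$ is 4-colourable.*

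*The theory consists of a part that does not depend on $\Gamma$ and four fixed rules for each edge of $\Gamma$.*

*Proof.* Take $X$, the cycles $C_x$ and clusters $K_1,\dots,K_t$ from Theorem 3.

*Gadgets.* Gadget $i$ starts as a copy of the vertices and edges of $K_i$. For each $x\in X\cap K_i$, attach a private copy of $C_x$, with its arcs and their edges, at the copy of $x$. For each other vertex of $K_i$, copy the last arc of a shortest directed path to it from $X\cap K_i$ inside $K_i$.

Each gadget is connected. Each of its vertices has exactly one incoming arc, and following these arcs backwards always leads through a negative arc. A vertex of $D$ has at most $7+8\cdot7=63$ copies in all gadgets together.

*Atoms.* Let $B$ consist of eight new variables. For each copy $y$ of a vertex $v$, each $j\in\{1,2\}$ and each $r\in\{0,1\}$, define a clause
$$a(y,j,r)=c_\theta\vee v,$$
using different assignments $\theta$ to $B$ for different triples belonging to $v$. This is possible because $63\cdot4\le2^8$. We call these clauses *atoms*. The intended meaning is that bit $j$ of the colour at $y$ equals $r$.

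A conjunction of atoms is satisfiable and entails only the atoms that occur in it. Indeed, assigning $\theta$ to $B$, false to $v$ and true to all other variables falsifies only the atom $c_\theta\vee v$. We write the negation of an atom as a conjunction of literals.

*Rules.* For each positive or negative gadget arc $y\to z$ and all $j,r$, take respectively
$$\frac{a(y,j,r):\top}{a(z,j,r)}\qquad\text{or}\qquad\frac{\top:\neg a(y,j,1-r)}{a(z,j,r)}. \tag{4}$$
For all equal or adjacent vertices $y,z$ of a gadget and each $j$, take
$$\frac{a(y,j,0)\wedge a(z,j,1):\top}{\bot}. \tag{5}$$
For each pair $i<i'$, fix a vertex of $K_i\cap K_{i'}$, with copies $y$ and $z$ in gadgets $i$ and $i'$. If $ii'$ is an edge of $\Gamma$, take for all $r_1,r_2\in\{0,1\}$
$$\frac{a(y,1,r_1)\wedge a(y,2,r_2)\wedge a(z,1,r_1)\wedge a(z,2,r_2):\top}{\bot}. \tag{6}$$

After deleting $B$, all formulas are in UNIT and the dependency graph is a subgraph of $D$. To obtain all of $D$, add $\frac{v:\bot}{\bot}$ for each vertex, $\frac{u\wedge v:\bot}{\bot}$ for each edge, $\frac{u:\bot}{v}$ for each positive arc $u\to v$, and $\frac{\top:u\wedge\neg u}{v}$ for each negative arc $u\to v$. These rules are never applicable.

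*Correctness.* Let $G$ be a solution. It contains only rules of type (4), and no rule of type (5) or (6) is applicable to $[G]$. Fix $j$, and let $\rho(y)=\{r:[G]\models a(y,j,r)\}$. By (5), $\rho(y)\ne\{0,1\}$.

Along a positive arc $y\to z$ we have $\rho(z)=\rho(y)$. Along a negative arc we have $\rho(z)=\{r:1-r\notin\rho(y)\}$. In the second case $\rho(y)$ cannot be empty, so it is a singleton and again $\rho(z)=\rho(y)$. Every gadget vertex is reachable from the head of a negative arc, so all sets $\rho(y)$ are singletons. By (5), $\rho$ is constant on each gadget. The two bits thus give each gadget a colour, and by (6) the colouring is proper.

Conversely, given a proper colouring, take the rules of type (4) whose conclusions agree with it. They are exactly the rules applicable to the conjunction of their conclusions. They have a grounding order, because following incoming arcs backwards reaches a negative arc, whose rule has prerequisite $\top$. So they form a solution. ∎

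We can now classify the Krom targets.

**Theorem 5.** *Assume (H). For every class $\mathcal H$ of dependency graphs, the following are equivalent.*

1. *There is a constant $a$ with $\mathrm{sw}(D)\le a\log^a(|V(D)|+2)$ for all $D\in\mathcal H$.*
2. *$\mathrm{EvalExt}(\mathrm{KROM},\mathcal H)$ can be solved in time $f(k)\,2^{(\log n)^{O(1)}}$ for some function $f$.*
3. *$\mathrm{EvalExt}(\mathrm{KROM},\mathcal H)$ with $k=8$ can be solved in quasi-polynomial time.*

*The implication from 1 to 2 does not need (H). The implication from 3 to 1 also holds for HORN and UNIT.*

*Proof.* For $w\ge1$ we have $2^k(k+w)^3\le2^k(k+1)^3w^3\le4^k(k+1)^6+w^6$. So Corollary 1 gives time $f(k)2^{O(w^6)}n^{O(1)}$, and 1 implies 2. Clearly 2 implies 3.

Suppose that 3 holds for one of the three formula classes, with time $2^{O((\log n)^b)}$ and $b\ge1$. Let $D\in\mathcal H$ have $N$ vertices, and put $t=\lfloor(\mathrm{sw}(D)/c)^{1/56}\rfloor$. If $t\ge2$, a circuit of size $N^{O(1)}$ maps a $t$-vertex graph $\Gamma$ to the theory $T_\Gamma$ of Theorem 4. Since UNIT is contained in HORN and KROM, this is a valid input.

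Composing with the algorithm gives a circuit of size $2^{O((\log N)^b)}$ for 4-colourability on $t$ vertices. By (H), either $t$ is bounded by a constant or $t^{\varepsilon'}=O((\log N)^b)$. This proves 1. ∎

The same composition gives a lower bound under a weaker assumption when the width grows polynomially.

**Corollary 2.** *Suppose that $\mathcal H$ contains, for every $w\ge2$, a graph of width at least $w$ with $w^{O(1)}$ vertices. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the problem $\mathrm{EvalExt}(\mathrm{UNIT},\mathcal H)$ has no polynomial-time algorithm even for $k=8$.*

Finally, the double exponentials in Corollary 1 cannot be avoided.

**Proposition 2.** *Under ETH, extension existence for Horn theories with $m$ variables cannot be decided in time $2^{2^{o(m)}}n^{O(1)}$.*

*Proof.* Given a 3-CNF formula with $N$ variables, take $m=O(\log N)$ new variables. Assign to each of its $2N$ literals $\ell$ a different set $A_\ell$ of $\lfloor m/2\rfloor$ new variables, and put $e_\ell=\bigvee_{x\in A_\ell}\neg x$. Making exactly $A_\ell$ true falsifies $e_\ell$ and none of the other such clauses.

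Take the rule $\frac{\top:\neg e_{\neg\ell}}{e_\ell}$ for each literal $\ell$. The solutions choose one of $e_\ell,e_{\neg\ell}$ for each original variable, so they correspond to assignments. For each clause $\ell_1\vee\ell_2\vee\ell_3$, add a rule with prerequisite $e_{\neg\ell_1}\wedge e_{\neg\ell_2}\wedge e_{\neg\ell_3}$, justification $\top$ and conclusion $\bot$. Exactly the satisfying assignments remain. The stated running time would solve 3-SAT in time $2^{o(N)}$. ∎

Taking all variables as the backdoor shows that, under ETH, the dependence on $k$ is doubly exponential for each of our formula classes. Taking the empty backdoor shows the same for $w$ with Horn targets. Padding with isolated variables also makes Horn evaluation NP-hard at logarithmic width, so the equivalence in Theorem 5 does not extend to HORN.

Before the clause rules are added, the theory above has $2^N$ extensions on $O(\log N)$ variables. This exceeds the bound of $3^m$ that would follow from Lemma 4 in the arXiv version of [10]. We have not used that lemma.

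## 7 Conclusion

We have added a structural condition to the target classes of strong backdoors for default logic. For Horn and Krom formulas, bounded stratification width makes evaluation fixed-parameter tractable, and both a suitable backdoor and a decomposition can be found within the same time. For Krom formulas and under (H), polylogarithmic width is exactly what permits quasi-polynomial evaluation. At that scale, no other restriction on dependency graphs yields further tractable targets.

Three questions remain open. The first is the exact threshold for fixed-parameter tractability. Bounded width is not necessary, since the proof of Theorem 5 gives fixed-parameter tractability for Krom targets of width $O((\log n)^{1/6})$. Narrowing the gap would require a much smaller exponent in Theorem 3. The second is an exact classification for Horn targets, which must also account for how much information Horn formulas can store in a few variables. The third is whether the obstruction of Theorem 3 can be found in polynomial time, which would make our reduction uniform.
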